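# A Switched Linear Distributed Observer for Networks That Need Never Be Connected

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed observer is constructed for a continuous-time linear system whose outputs are sensed by $m$ agents on a directed, time-varying network. Each agent runs a linear estimator of the system's own dimension and transmits only its estimate. Its gain is switched by a local supervisor which reads a timer and the labels of the agent's neighbors. For every system and every shift-invariant class of networks with a dwell time, a formula is given for the supremum of the positive convergence rates that distributed estimators of any kind can guarantee uniformly over the class. The observer attains every positive rate below this supremum. In particular, any jointly observable system, however unstable, can be estimated at any prescribed rate over uniformly jointly strongly connected networks with a dwell time, even if the graph is disconnected at every instant. The timers must run at the same speed but need not be synchronized. The design uses all of the output matrices and two timing bounds on the network, and the transient can be very long. It is shown that linear gains depending only on time and an agent's current neighbors cannot achieve the same result, and that with nonnegative diffusive gains a transient exponentially long in $m$ is unavoidable.

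## I. Introduction

In distributed state estimation, $m$ agents sense the outputs $y_i=C_ix$ of an $n$-dimensional system $\dot x=Ax$, and each must recover $x$ with the help of its neighbors. The case of a fixed graph is well understood [1]–[4]. Wang, Liu and Morse [5] posed the problem for time-varying graphs in a demanding form: each estimator is to be linear and $n$-dimensional, only estimates are to be exchanged, and the convergence rate is to be freely assignable. Using high gain on each agent's unobservable space, they solved it for graphs which switch with a dwell time and are strongly connected at every instant; see also [6]. They left open the case in which the graph is not always strongly connected.

Later work on that case restricts the system or the network, or enlarges the messages. Neutrally stable systems on jointly connected undirected networks are treated in [7], and fast periodic switching in [8]. Leader–follower observers for systems whose instability is below a network-dependent bound are given in [9]. In [10], where $A$ commutes with the coupling matrices, arbitrary rates are obtained if the graph is strongly connected on recurring intervals. It is pointed out there that joint connectivity does not in general allow the rate to be set by raising the gains. The observer of [11] handles any $A$ under periodic switching, but the agents use the entire current graph, and each ordered pair of agents must be joined by a path in some single graph. Closest in strength is the discrete-time observer of [12]. It attains any rate on jointly strongly connected networks by sending, along with each estimate, indices which record how old the information is.

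This paper solves the problem in the form posed in [5] under a condition which is necessary as well as sufficient. For a shift-invariant class of networks with a dwell time, the only obstacle to a given rate is a set of agents which can be cut off for arbitrarily long and which jointly fails to observe a mode decaying no faster than that rate. If there is no such set, switched linear $n$-dimensional estimators attain the rate (Theorem 1). Thus nonlinearity, larger messages and knowledge of the graph cannot increase the supremum of the guaranteed rates. With a common clock the dwell time can be dropped, provided enough links last for some fixed time (Theorem 2). A common clock also yields results on finite-time estimation and on stabilization (Corollaries 1 and 2).

The difficulty is that an agent cannot tell whether a neighbor's estimate is better than its own. To get around this, the agents run through a fixed tree of hypotheses about the subspaces in which their errors lie. An agent which makes a correction stops listening until the schedule reaches the hypothesis which records that correction. No agent learns which hypotheses are true, yet in every full pass through the tree some chain of true hypotheses leads from the root to zero error.

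The splitting of the error along unobservable spaces is taken from [4], [5]. The correction itself, which intersects two affine subspaces, is used for static estimation in [13], where the subspaces are transmitted. Search along a prearranged list of candidates is familiar from switching adaptive control [14]. What is new here is the waiting rule, which makes transmitting the subspaces unnecessary.

### A. Invariant Subspaces

All norms are Euclidean, a prime denotes transpose, and $a=\|A\|$. Let $\mathcal F$ be $A$-invariant and let $Q$ have orthonormal rows and kernel $\mathcal F$. Then $\|Qv\|$ is the distance from $v$ to $\mathcal F$, and $QA=\bar AQ$, where $\bar A=QAQ'$ has norm at most $a$. If $f(t)\in\mathcal F$ for all $t$, a solution of $\dot v=Av+f$ which starts in $\mathcal F$ stays there.

Given subspaces $\mathcal E,\mathcal D\subset\mathbb R^n$, put $\mathcal W=\mathcal E\cap(\mathcal E\cap\mathcal D)^\perp$. Then
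$$\mathbb R^n=\mathcal W\oplus\mathcal D\oplus(\mathcal E+\mathcal D)^\perp .$$
Let $G=G(\mathcal E,\mathcal D)$ be the projection on $\mathcal W$ along the other two summands. It has the following properties.

- **(G1)** $G^2=G$, $\operatorname{im}G\subset\mathcal E$, and $G\mathcal D=0$.
- **(G2)** If $v\in\mathcal E$, then $Gv$ is the orthogonal projection of $v$ on $\operatorname{im}G$, and $v-Gv\in\mathcal E\cap\mathcal D$.

When $\mathcal D=0$, $G$ is the orthogonal projection on $\mathcal E$. This is the kind of coupling matrix used in [5].

## II. Problem

The system to be observed is
$$\dot x=Ax,\qquad y_i=C_ix,\qquad i\in\mathbf m=\{1,\dots,m\},\tag{1}$$
where $x\in\mathbb R^n$, $m>1$, and agent $i$ senses $y_i$. Let $\mathcal V_i$ be the unobservable space of $(C_i,A)$. For nonempty $\mathbf s\subset\mathbf m$, put $\mathcal V_{\mathbf s}=\bigcap_{i\in\mathbf s}\mathcal V_i$. Let $\alpha(\mathbf s)$ be the largest real part of an eigenvalue of $A|\mathcal V_{\mathbf s}$, with $\alpha(\mathbf s)=-\infty$ if $\mathcal V_{\mathbf s}=0$. The system is *jointly observable* if $\mathcal V_{\mathbf m}=0$.

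A *network* is a right-continuous, piecewise-constant function $\mathbb N(t)$, $t\ge0$, whose values are directed graphs on $\mathbf m$. An arc $(j,i)$ means that $j$ is a neighbor of $i$, so that $i$ can receive from $j$. Agent $i$ knows the set $\mathcal N_i(t)$ of labels of its current neighbors, which includes $i$. The arc $(j,i)$ *enters* $\mathbf s$ if $i\in\mathbf s$ and $j\notin\mathbf s$.

A nonempty class $\mathcal S$ of networks has *dwell time* $\tau_D>0$ if any two switching times of any member are at least $\tau_D$ apart. It is *shift-invariant* if $\mathbb N(\cdot)\in\mathcal S$ implies $\mathbb N(\cdot+s)\in\mathcal S$ for all $s\ge0$.

As a benchmark, define a *distributed estimator* to be any rule which produces estimates $x_i(t)$ for each network and each $x(0)$, subject to one restriction. If no arc enters $\mathbf s$ during $[0,t]$ and $i\in\mathbf s$, then $x_i(t)$ may depend on $x(0)$ only through the signals $y_j$, $j\in\mathbf s$. Nonlinear rules, unlimited messages and advance knowledge of the network are all allowed. The estimator *attains rate* $\lambda$ on $\mathcal S$ if for each $x(0)$ there is a constant $c$ such that $\|x_i(t)-x(t)\|\le ce^{-\lambda t}$ for all $i$, all $t\ge0$ and all networks in $\mathcal S$.

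Call a nonempty set $\mathbf s$ *isolable* if for every $t>0$ there is a network in $\mathcal S$ in which no arc enters $\mathbf s$ during $[0,t]$. The set $\mathbf m$ is always isolable. Define
$$\lambda^*=\min\{-\alpha(\mathbf s):\ \mathbf s\text{ is isolable}\}.\tag{2}$$

Suppose, for example, that $\mathcal S$ is *uniformly jointly strongly connected*: the union of the graphs over any interval of some fixed length is strongly connected. Then only $\mathbf m$ is isolable, so $\lambda^*=\infty$ for every jointly observable system. Much less connectivity can suffice. If every two agents jointly observe (1), then $\lambda^*=\infty$ as soon as each agent hears from some other agent in every interval of some fixed length.

The problem is to attain every positive rate $\lambda<\lambda^*$ with $n$-dimensional linear estimators, when all that agent $i$ receives from neighbor $j$ is $x_j(t)$.

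## III. The Observer

Agent $i$'s estimator is
$$\dot x_i=(A+K_iC_i)x_i-K_iy_i-g_iG_i(t)\big(x_i-x_{j_i(t)}\big).\tag{3}$$
A supervisor selects the neighbor $j_i(t)\in\mathcal N_i(t)$, and selects $G_i(t)$ from a finite set of projections. The supervisor never reads an estimate or an output. For each network, (3) is therefore a linear system with bounded, piecewise-constant coefficients.

The design depends on (1), on the desired rate $\lambda>0$, and on two numbers $T\ge\tau>0$. Call a nonempty set $\mathbf s$ *deficient* if $\alpha(\mathbf s)\ge-\lambda$, and assume that $\mathbf m$ is not deficient. The observer is meant for networks with the following property.

**Condition C.** For every deficient set $\mathbf s$ and every $t\ge0$, some arc entering $\mathbf s$ is present throughout a subinterval of $[t,t+T)$ of length $\tau$.

**The matrices $K_i$.** Let $\mathcal X$ be the real spectral subspace of $A$ for the eigenvalues with real part at least $-\lambda$, and put $\mathcal U_i=\mathcal V_i\cap\mathcal X$. Then $\mathbf s$ is deficient exactly when $\bigcap_{i\in\mathbf s}\mathcal U_i\neq0$.

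Let $Q_i$ have orthonormal rows and kernel $\mathcal U_i$, and define $\bar A_i,\bar C_i$ by $Q_iA=\bar A_iQ_i$ and $C_i=\bar C_iQ_i$. The unobservable eigenvalues of $(\bar C_i,\bar A_i)$ are those of $A$ on $\mathcal V_i/\mathcal U_i$, so their real parts are less than $-\lambda$. Hence there is a $\bar K_i$ for which all eigenvalues of $\bar A_i+\bar K_i\bar C_i$ have real parts less than $-\lambda$. Set $K_i=Q_i'\bar K_i$.

Let $d=\sum_i\dim\mathcal U_i$. If $d=0$, the estimators already converge at rate $\lambda$ with $G_i\equiv0$, so assume $d\ge1$.

**The tree.** Each vertex $w$ of the tree carries a list of $A$-invariant subspaces $(\mathcal E_1^w,\dots,\mathcal E_m^w)$. The list stands for the hypothesis that $x_i-x\in\mathcal E_i^w$ for every $i$. The root carries $(\mathcal U_1,\dots,\mathcal U_m)$.

A pair $(j,i)$ is *useful at* $w$ if $\mathcal E_i^w\not\subset\mathcal E_j^w$. Each useful pair gives a new list, in which $\mathcal E_i^w$ is replaced by $\mathcal E_i^w\cap\mathcal E_j^w$ and the other entries are unchanged. The vertex $w$ has one child for each distinct list obtained in this way. Write $w(j,i)$ for the child obtained from $(j,i)$.

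The sum of the dimensions drops from parent to child, so the tree has depth at most $d$ and has $N\le m^{2d}$ vertices. At a leaf all $m$ subspaces are equal. They then lie in $\bigcap_i\mathcal U_i=0$, so every leaf carries the zero list.

Identify the vertices with $0,1,\dots,N-1$ in depth-first order. Thus the root is $0$, and each vertex is followed immediately by the subtrees of its children, one whole subtree after another.

**The supervisor.** Agent $i$ has a timer $\theta_i$ which increases at unit speed modulo $p_iT$, where $p_i\ge3N$ is an integer. For $0\le w<N$, the agent is in *stage* $w$ while $\theta_i\in[3wT,3(w+1)T)$. The first $2T$ time units of a stage are its *listening period*. The agent is either awake or asleep. At time $0$ it is awake and has no session open. It obeys three rules.

1. Whenever the agent is awake, is in the listening period of a stage $w$, has no session open, and has a neighbor $j$ with $(j,i)$ useful at $w$, it opens a *session* with such a neighbor. It takes the first eligible label in cyclic order after that of its previous partner, or after its own label the first time.
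2. A session is *completed* when it has lasted $\delta_i$ time units. It is *aborted* if, before then, $j$ ceases to be a neighbor or the listening period ends.
3. After completing a session with $j$ in stage $w$, the agent sleeps until its stage $w(j,i)$ begins.

During a session with $j$ in stage $w$,
$$j_i(t)=j,\qquad G_i(t)=G(\mathcal E_i^w,\mathcal E_j^w).$$
At all other times $j_i(t)=i$ and $G_i(t)=0$.

**The remaining parameters.** These are set in one of two ways, each in terms of a single gain $g\ge1$.

- *Free timers.* The $p_i$ are pairwise coprime and the initial timer values are arbitrary. Here $g_i=g^i$, $\delta_i=\tau g^{1-i}/m$ and $L=T\prod_ip_i$.
- *Common clock.* All $p_i=3N$ and all timers agree. Here $g_i=g$, $\delta_i=\tau/m$ and $L=3NT$.

In both cases $L$ is a common period of the timers, and
$$\delta_i\le\tau/m,\qquad g_i\delta_i=g\tau/m.\tag{4}$$

## IV. Analysis

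Let $e_i=x_i-x$, and let $e$ be the stack of the $e_i$. By (1) and (3),
$$\dot e_i=(A+K_iC_i)e_i-g_iG_i(t)\big(e_i-e_{j_i(t)}\big).$$
Write these equations as $\dot e=F(t)e$, and note that $F$ takes values in a fixed finite set. The goal is the bound
$$\|e(t)\|\le c\,e^{-\lambda(t-s)}\|e(s)\|,\qquad t\ge s\ge0,\tag{5}$$
with $c$ independent of the network and of the initial timer values.

Since $C_i\mathcal U_i=0$ and $\operatorname{im}G_i(t)\subset\mathcal U_i$, the subspace $\mathcal U=\mathcal U_1\times\dots\times\mathcal U_m$ is invariant under $F(t)$. On it,
$$\dot e_i=Ae_i-g_iG_i(t)\big(e_i-e_{j_i(t)}\big).\tag{6}$$
Let $\Phi(t,s):\mathcal U\to\mathcal U$ be the transition map of (6).

Call a time $t_0\ge0$ *aligned* if every timer takes the value $0$ somewhere in $[t_0,t_0+T)$. There is an aligned time in $[0,L)$. This is clear for a common clock. For free timers, let $r_i\in[0,p_iT)$ be the first zero of $\theta_i$. The Chinese remainder theorem gives an integer $k$ with $0\le k<\prod_ip_i$ and $k\equiv\lfloor r_i/T\rfloor\pmod{p_i}$ for all $i$, and then $kT$ is aligned. If $t_0$ is aligned, so is $t_0+L$.

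To prove (5), it is enough to find $\kappa\ge1$ such that, for all networks and timer values under consideration,
$$\|\Phi(t,s)\|\le\kappa\quad\text{whenever }0\le t-s\le L,\tag{7}$$
$$\|\Phi(t_0+L,t_0)\|\le e^{-\lambda L}\quad\text{for every aligned }t_0.\tag{8}$$
Indeed, any interval consists of periods of length $L$ starting at aligned times, together with at most two pieces of length at most $L$. So (7) and (8) give $\|\Phi(t,s)\|\le\kappa^2e^{2\lambda L}e^{-\lambda(t-s)}$. Now let $Q=\operatorname{block\,diag}\{Q_i\}$, $z=Qe$ and $\xi=(I-Q'Q)e\in\mathcal U$. Then
$$\dot z_i=(\bar A_i+\bar K_i\bar C_i)z_i,\qquad\dot\xi=F(t)\xi+(I-Q'Q)F(t)Q'z .$$
The vector $z$ decays at a rate strictly greater than $\lambda$, and $F$ is bounded. Variation of constants in the equation for $\xi$ yields (5).

### A. Stability with a dwell time and free timers

**Theorem 1.** *Let (1) be any system, let $\mathcal S$ be a shift-invariant class of networks with dwell time $\tau_D>0$, let $\lambda^*$ be given by (2), and let $\lambda>0$.*

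*(a) If $\lambda>\lambda^*$, no distributed estimator attains rate $\lambda$ on $\mathcal S$.*

*(b) If $\lambda<\lambda^*$, there are $T$ and $\tau$ such that, for all sufficiently large $g$, the observer (3) with free timers satisfies (5) for every network in $\mathcal S$ and all initial timer values.*

*In particular, every rate can be attained if and only if $\mathcal V_{\mathbf s}=0$ for every isolable set $\mathbf s$. This holds whenever (1) is jointly observable and $\mathcal S$ is uniformly jointly strongly connected.*

The proof rests on three lemmas. The first two hold for both settings of the parameters and do not use a dwell time.

Fix an aligned time $t_0$ and put $s_w=t_0+3wT$. In Lemmas 1 and 2, stages are those of the timer cycles which begin in $[t_0,t_0+T)$. Each agent's listening period for stage $w$ is contained in $[s_w,s_{w+1})$ and contains $[s_w+T,s_w+2T)$. No agent listens during the last $T$ time units of a timer cycle. Consequently every session open during $[s_w,s_{w+1})$, $0\le w<N$, belongs to stage $w$.

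**Lemma 1.** *Under Condition C, there is a path $w_0,w_1,\dots,w_r$ from the root to a leaf with the following property. For each $k<r$, some agent $i$ completes a session with some agent $j$ in stage $w_k$, and $w_{k+1}=w_k(j,i)$.*

**Proof.** Call $w$ *attended* if every agent is awake as it begins stage $w$. Every sleep ends within the timer cycle in which it starts, so the root is attended. It suffices to show that every attended vertex $w$ which is not a leaf has an attended child $w(j,i)$ such that $i$ completes a session with $j$ in stage $w$.

*Some session is completed in stage $w$.* Choose a nonzero vector $v$ in one of the subspaces $\mathcal E_l^w$, and let $\mathbf s=\{l:v\in\mathcal E_l^w\}$. This set is deficient because $\mathcal E_l^w\subset\mathcal U_l$. By Condition C, an arc $(j,i)$ entering $\mathbf s$ is present throughout some interval $[t_1,t_1+\tau)\subset[s_w+T,s_w+2T)$. Since $v\in\mathcal E_i^w$ and $v\notin\mathcal E_j^w$, the pair $(j,i)$ is useful at $w$.

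Suppose that agent $i$ completes no session in stage $w$. Then it stays awake, and by Rule 1 it has a session open at every instant of $[t_1,t_1+\tau)$. Each of these sessions is shorter than $\delta_i$. Partners are chosen cyclically and $j$ remains eligible, so at most $m-2$ of these sessions precede one with $j$. A session with $j$ is therefore open at some time in $[t_1,t_1+(m-2)\delta_i]$. It cannot be aborted before $t_1+\tau$, and $\tau\ge m\delta_i$ by (4). So it is completed, a contradiction.

*A suitable child is attended.* Let $w^+$ be the largest of the numbers $w(j,i)$ over all sessions completed in stage $w$. Suppose that some agent is still asleep as it begins stage $w^+$. It was awake as it began stage $w$. So it fell asleep in a stage $u$ with $w\le u<w^+$, and it is waiting for a child of $u$ which is larger than $w^+$.

If $u=w$, this contradicts the choice of $w^+$. If $u>w$, then $u$ lies in the subtree of a child of $w$ which precedes $w^+$. All children of $u$ lie in that subtree too, so they are smaller than $w^+$, again a contradiction. Hence $w^+$ is attended. ∎

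**Lemma 2.** *If Condition C and (7) hold, then*
$$\|\Phi(t_0+L,t_0)\|\le d\,\kappa^{d+1}e^{aL-g\tau/m}.\tag{9}$$

**Proof.** Write $\mathcal E^w=\mathcal E_1^w\times\dots\times\mathcal E_m^w$. Let $w$ and $w^+=w(j,i)$ be consecutive vertices of the path in Lemma 1. Consider a solution of (6) with $e(s_w)\in\mathcal E^w$.

Every stage $u$ with $w\le u<w^+$ lies in the subtree of $w$, so $\mathcal E_l^u\subset\mathcal E_l^w$ for all $l$. By (G1), the coupling term of each agent $l$ takes values in $\mathcal E_l^w$ throughout $[s_w,s_{w^+})$. Hence $e(t)\in\mathcal E^w$ on $[s_w,s_{w^+}]$.

Let $R$ have orthonormal rows and kernel $\mathcal E_i^w\cap\mathcal E_j^w$, and let $RA=\bar AR$. During the completed session of $i$ with $j$, properties (G1) and (G2) give $G_ie_j=0$ and $RG_ie_i=Re_i$. Thus
$$\frac{d}{dt}Re_i=(\bar A-g_iI)Re_i$$
for $\delta_i$ time units. From the end of the session until $s_{w^+}$, agent $i$ is asleep and $\frac d{dt}Re_i=\bar ARe_i$.

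At the start of the session, $\|Re_i\|\le\kappa\|e(s_w)\|$ by (7). The lists at $w$ and $w^+$ differ only in the $i$th entry. Using (4),
$$\operatorname{dist}\big(e(s_{w^+}),\mathcal E^{w^+}\big)=\|Re_i(s_{w^+})\|\le\kappa\,e^{aL-g\tau/m}\|e(s_w)\|.\tag{10}$$

Now take any $v_0\in\mathcal U=\mathcal E^{w_0}$. For $k=0,\dots,r-1$, write
$$\Phi(s_{w_{k+1}},s_{w_k})v_k=v_{k+1}+\rho_{k+1},$$
where $v_{k+1}$ is the orthogonal projection of the left side on $\mathcal E^{w_{k+1}}$. Then $\|v_k\|\le\kappa^k\|v_0\|$ and $\rho_k\in\mathcal U$. By (10), $\|\rho_k\|\le\kappa^ke^{aL-g\tau/m}\|v_0\|$. Since $w_r$ is a leaf, $v_r=0$, and so
$$\Phi(t_0+L,t_0)v_0=\sum_{k=1}^r\Phi(t_0+L,s_{w_k})\rho_k .$$
Inequality (9) follows from (7) and $r\le d$. ∎

It remains to bound the growth caused by corrections made under false hypotheses, or made while the agents are in different stages. The graded gains $g^i$ serve this purpose. Let $\beta$ be the largest norm of the finitely many matrices $G(\mathcal E_i^w,\mathcal E_j^w)$.

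**Lemma 3.** *With free timers, (7) holds for all networks with dwell time $\tau_D$, with a constant $\kappa$ independent of $g\ge1$, of the network and of the initial timer values.*

**Proof.** A session ends by completion, at the end of a listening period, or at a switching time of the network. For each agent, each of the first two events happens at most once per stage, and the third at most once per switching time. Hence any interval of length at most $L$ splits into at most $M$ pieces on which the set of open sessions is constant, where $M$ depends only on $m$, $L$, $T$ and $\tau_D$. It suffices to bound the transition matrix of (6) over one piece.

If no session is open, the bound is $e^{aL}$. Otherwise, let $i$ be the largest label of an agent with an open session, and let $j$ be its partner. The piece has length $h\le\delta_i$. On it, (6) reads
$$\dot e=(-g_iB+E)e,$$
where $Be$ has $i$th block $G_i(e_i-e_j)$ and all other blocks zero, and
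$$\|E\|\le a+2\beta\sum_{l<i}g^l\le(a+2m\beta)g^{i-1}.$$
Thus $h\|E\|\le(a+2m\beta)\tau/m$.

Since $G_i^2=G_i$ and $j\ne i$, we have $B^2=B$. Hence, for $t\ge0$, the matrix $e^{-g_iBt}=I-(1-e^{-g_it})B$ has norm at most $b=1+2\beta$. Variation of constants and Gronwall's inequality give
$$\|e^{(-g_iB+E)h}\|\le b\,e^{bh\|E\|},$$
which is bounded independently of $g$. ∎

**Proof of Theorem 1.** (a) Some isolable set $\mathbf s$ has $\alpha(\mathbf s)>-\lambda$. So there is a $v\in\mathcal V_{\mathbf s}$ for which $e^{\lambda t}\|e^{At}v\|$ is unbounded. Given $t$, choose a network in $\mathcal S$ in which no arc enters $\mathbf s$ during $[0,t]$. The initial states $v$ and $0$ produce the same outputs $y_j$, $j\in\mathbf s$, and therefore the same estimates $x_i(t)$, $i\in\mathbf s$. If rate $\lambda$ were attained, with constants $c_v$ and $c_0$ for these two initial states, then $\|e^{At}v\|\le(c_v+c_0)e^{-\lambda t}$ for every $t$. This is a contradiction.

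(b) Since $\lambda<\lambda^*$, no deficient set is isolable. In particular, $\mathbf m$ is not deficient. There are finitely many sets, so for some $T_0$, in every network in $\mathcal S$, every deficient set is entered by an arc at some time in $[0,T_0]$.

Put $\tau=\tau_D$ and $T=T_0+2\tau$, and let $t\ge0$. By shift-invariance, each deficient set is entered at some time in $[t+\tau,t+\tau+T_0]$. By the dwell time, the graph is constant on an interval of length $\tau$ containing that time, and this interval lies in $[t,t+T)$. So Condition C holds.

Lemma 3 gives (7) with $\kappa$ independent of $g$. Lemma 2 then gives (8) for every $g\ge1$ which satisfies
$$g\ \ge\ \frac m\tau\Big[(a+\lambda)L+\ln d+(d+1)\ln\kappa\Big].$$
Hence (5) holds. ∎

### B. Stability with a common clock and no dwell time

With a common clock, all agents can use the same gain and the graph can switch arbitrarily fast. Only the arcs called for by Condition C have to persist.

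**Theorem 2.** *Let $\lambda>0$ and $T\ge\tau>0$, and suppose that $\mathbf m$ is not deficient. For all sufficiently large $g$, the observer (3) with a common clock satisfies (5) on every network for which Condition C holds.*

**Proof.** Consider a solution of (6) in $\mathcal U$, on an interval which starts at time $s$ and lies within a single stage $w$. For each agent $l$, put
$$\eta_l(t)=e_l(t)-e^{A(t-s)}e_l(s).$$
Then $\eta_l(s)=0$ and $\dot\eta_l-A\eta_l\in\mathcal E_l^w$, so $\eta_l(t)\in\mathcal E_l^w$. This holds whether or not $e(s)\in\mathcal E^w$.

Suppose that agent $i$ has a session open with $j$. By (G1), $G_i\eta_j=0$, and so
$$\dot\eta_i=A\eta_i-gG_i\eta_i-gf,\qquad f=G_ie^{A(t-s)}\big(e_i(s)-e_j(s)\big).$$
Here $f\in\operatorname{im}G_i$ and $\|f\|\le2\beta e^{3aT}\|e(s)\|$. By (G2), $\eta_i'G_i\eta_i=\|G_i\eta_i\|^2$ and $\eta_i'f=(G_i\eta_i)'f$. Therefore
$$\begin{aligned}\frac d{dt}\|\eta_i\|^2&\le2a\|\eta_i\|^2-2g\|G_i\eta_i\|^2+2g\|G_i\eta_i\|\,\|f\|\\&\le2a\|\eta_i\|^2+2g\beta^2e^{6aT}\|e(s)\|^2 .\end{aligned}$$
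The last bound also holds when agent $i$ has no session open.

Integration shows that $\|\Phi(t,s)\|\le c_1\sqrt g$ within a stage, where $c_1\ge1$ depends only on $a$, $\beta$, $m$ and $T$. An interval of length at most $L$ meets at most $N+1$ stages, so (7) holds with $\kappa=(c_1\sqrt g)^{N+1}$.

The right side of (9) is then a constant times a fixed power of $g$ times $e^{-g\tau/m}$. It tends to zero as $g\to\infty$. Thus (8), and with it (5), holds for all large $g$. ∎

### C. Finite-time estimation and stabilization

In discrete time the corrections are exact, and one exchange of estimates per step is enough.

**Corollary 1.** *Let $x(t+1)=Ax(t)$, $y_i=C_ix$, be jointly observable, and let the agents have a common clock. Suppose that every set $\mathbf s$ with $\mathcal V_{\mathbf s}\ne0$ is entered by an arc at least once in any $T$ consecutive steps. Then there are supervised estimators*
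$$x_i(t+1)=(A+K_iC_i)x_i(t)-K_iy_i(t)-AG_i(t)\big(x_i(t)-x_{j_i(t)}(t)\big)$$
*for which $x_i(t)=x(t)$ for all $i$ and all $t\ge n+6NT$. Here $N$ is the size of the tree with root $(\mathcal V_1,\dots,\mathcal V_m)$.*

**Proof.** Take $\mathcal U_i=\mathcal V_i$ and make $\bar A_i+\bar K_i\bar C_i$ nilpotent. Then $e(t)\in\mathcal U$ for $t\ge n$. Let each session last one step, so that none is aborted. Lemma 1 holds with the same proof.

In the proof of Lemma 2, the completed session now gives $e_i(t+1)=A(I-G_i)e_i(t)$. By (G2) this lies in $\mathcal E_i^w\cap\mathcal E_j^w$, where it remains while agent $i$ sleeps. The distance in (10) is therefore zero, and a full cycle maps $\mathcal U$ to $0$. The interval $[n,n+6NT]$ contains a full cycle. ∎

The observer also yields distributed stabilization without any exchange of inputs.

**Corollary 2.** *Let $\dot x=Ax+\sum_iB_iu_i$, $y_i=C_ix$, where agent $i$ applies $u_i$ and $(A,[B_1\ \cdots\ B_m])$ is controllable. Let $\mathcal S$ be as in Theorem 1 with $\lambda^*=\infty$, and let the agents have a common clock. For every $\lambda>0$ there are supervised $n$-dimensional linear controllers, exchanging only their states, which make the closed loop exponentially stable with rate $\lambda$, uniformly on $\mathcal S$.*

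**Proof.** Choose $F_i$ so that all eigenvalues of $A_F=A+\sum_iB_iF_i$ have real parts less than $-a-2\lambda$. Alternate between two phases, each of length $\ell$.

In the first phase, set $u_i=0$ and run the observer of Theorem 1, designed for a rate $\hat\lambda$, with its supervisors restarted. By shift-invariance, $\|e\|$ is multiplied by at most $ce^{-\hat\lambda\ell}$.

In the second phase, set $u_i=F_ix_i$ and $\dot x_i=A_Fx_i$. Then
$$\dot x=A_Fx+\sum_jB_jF_je_j,\qquad\dot e_i=A_Fe_i-\sum_jB_jF_je_j .$$
Let $b$ be the norm of the matrix of this system. It does not depend on $\hat\lambda$ or $\ell$.

Treating initial states $(x,0)$ and $(0,e)$ separately shows that the transition matrix over both phases has norm at most
$$\|e^{A_F\ell}\|e^{a\ell}+c\,e^{(b-\hat\lambda)\ell}.$$
Fix $\hat\lambda>b+2\lambda$. For large $\ell$ this norm is at most $e^{-2\lambda\ell}$. The transition matrices within a period are uniformly bounded, so the claim follows. ∎

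### D. The need for memory and for a long transient

The observer differs from that of [5] in two conspicuous ways: its gains remember past neighbors, and its cycle is long. Both features are explained by the scalar system
$$\dot x=ax,\quad a>0,\qquad y_1=x,\qquad y_i=0\ \ (i\ne1).\tag{11}$$

Consider first linear estimators of any dimension,
$$\dot z_i=\sum_{j\in\mathcal N_i(t)}H_{ij}z_j+J_iy_i,\qquad x_i=M_iz_i,\qquad z_i(0)=0,\tag{12}$$
where $H_{ij}$, $J_i$ and $M_i$ depend only on $t$ and $\mathcal N_i(t)$ and are piecewise continuous in $t$. The observer of [5] is of this type.

**Proposition 1.** *Let $m=3$ and $\tau>0$. There is a uniformly jointly strongly connected class with dwell time $\tau$ on which every rate $\lambda$ attained by estimators (12) for the system (11) satisfies $a+\lambda\le(\ln3)/(2\tau)$.*

**Proof.** On $[2k\tau,(2k+1)\tau)$, let the only arcs go from agent 1 to the members of a set $\mathbf r_k\subset\{2,3\}$. On $[(2k+1)\tau,(2k+2)\tau)$, let the arcs be $(2,3)$, $(3,2)$ and $(2,1)$. The class consists of those networks in which every $\mathbf r_k$ is nonempty.

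Let $\Psi_k(\mathbf r)$ be the transition matrix of $(x,z_1,z_2,z_3)$ over the first of these two intervals when $\mathbf r_k=\mathbf r$. Its rows for $x$ and $z_1$ do not depend on $\mathbf r$. For $i=2,3$, its rows for $z_i$ depend only on whether $i\in\mathbf r$. Hence
$$\Psi_k(\emptyset)=\Psi_k(\{2\})+\Psi_k(\{3\})-\Psi_k(\{2,3\}).$$

Let $x(0)=1$ and $t=(2K-1)\tau$. If every $\mathbf r_k$ is empty, then $z_2\equiv0$ and $|e_2(t)|=e^{at}$. Applying the identity $K$ times expresses this error as a sum, with signs $\pm1$, of the errors $e_2(t)$ for $3^K$ networks in the class. So $e^{at}\le3^Kce^{-\lambda t}$. Let $K\to\infty$. ∎

Next allow unlimited memory. Suppose that agent 1's estimate is exact and that the other agents use
$$\dot x_i=ax_i+\sum_{j\in\mathcal N_i(t)}g_{ij}(t)(x_j-x_i).\tag{13}$$
The gains $g_{ij}(t)\ge0$ are piecewise continuous and are determined by $t$ and by agent $i$'s own present and past neighbor sets. For (11), with fixed initial timer values and $e_1(0)=0$, the observer (3) is of this type.

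**Proposition 2.** *Let $m=2q+2$ with $q\ge1$, let $\tau>0$, and let $e_i(0)=1$ for $i\ne1$. For any estimators (13) there is a network, alternating every $\tau$ time units between two graphs with strongly connected union, on which some agent's error at time $t=2^q\tau$ is at least $\frac12e^{at}$.*

**Proof.** Call agent 2 the hub. Arrange agents $3,\dots,m$ in $q$ layers of two. A *selection* $b$ designates one agent in each layer as its key agent, so there are $2^q$ selections.

Define a network for each selection. On $[2k\tau,(2k+1)\tau)$, the hub hears both agents of layer 1, and there are no other arcs. At all other times:

- the key agent of each layer $l<q$ hears both agents of layer $l+1$;
- the key agent of layer $q$ hears agent 1;
- agent 1 and the non-key agent of each layer hear the hub.

The union of the two graphs is strongly connected.

The scaled errors $\epsilon_i=e^{-at}e_i$ satisfy $\epsilon_1=0$ and $\dot\epsilon_i=\sum_jg_{ij}(\epsilon_j-\epsilon_i)$ for $i\neq1$. Consider the Markov chain which runs backward in time, jumps from $i$ to $j$ at rate $g_{ij}$, and stops at agent 1. Then $1-\epsilon_2(2K\tau)$ is the probability $P(b)$ that this chain, started at the hub at time $2K\tau$, reaches agent 1 by time $0$.

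To reach agent 1, the chain must pass through the $q$ key agents in order after its last departure from the hub. That departure occurs in some interval $[2k\tau,(2k+1)\tau)$ with $k<K$. No jump into the hub is possible in this interval, so the chain was at the hub at time $(2k+1)\tau$. Thus
$$P(b)\le\sum_{k<K}\pi_k(b),$$
where $\pi_k(b)$ is the probability that a chain started at the hub at time $(2k+1)\tau$ makes its first $q$ jumps to the key agents of $b$.

The hub has the same neighbor history for all selections. A layer agent has the same neighbor history for all selections in which it is a key agent. So $\pi_k(b)$ can be computed, for every $b$, from one auxiliary chain in which each layer agent uses the rates it has as a key agent. In that chain the events for different $b$ are disjoint. Hence $\sum_b\pi_k(b)\le1$, and some selection has $P(b)\le K2^{-q}$. Take $K=2^{q-1}$. ∎

For (11), the tree has $N=\sum_{k=0}^{m-1}(m-1)!/k!<3(m-1)!$ vertices, and the networks of Proposition 2 satisfy Condition C with $T=3\tau$. Starting from the same errors and from timers at zero, the observer of Theorem 2 therefore makes all errors as small as desired at time $3NT<27(m-1)!\,\tau$, if $g$ is large. Proposition 2 shows that no estimators of the form (13) can guarantee this at time $2^{m/2-1}\tau$.

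## V. Conclusion

For any linear system and any shift-invariant class of networks with a dwell time, no distributed estimator guarantees a positive rate above $\lambda^*$. Every positive rate below $\lambda^*$ is guaranteed by $n$-dimensional switched linear estimators which exchange only their estimates. This answers the question left open in [5], given neighbor labels, timers of equal speed, and a design which uses all of the output matrices.

The result concerns existence and asymptotic rate. The gains and the constant in (5) grow very quickly with $m$, so when extra data can be transmitted, observers such as that of [12] have far shorter transients. It remains open whether the shortest transient for (13) is exponential or factorial in $m$, and whether signed gains or undirected networks allow one of polynomial length.
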